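# Graph Bandwidth Determines When Stale Gradients Can Be Reused over Unreliable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous decentralized learning, a slow device keeps gossiping while it computes, and then applies its gradient to a model that has moved in the meantime. We ask how large the learning rate can be if training must remain stable under every pattern of link failures and computation delays. For strongly convex losses of fixed condition number, we show that on every network the answer is the inverse of the graph bandwidth, up to logarithmic factors and in units of the inverse smoothness constant. With $m$ devices, this gives $\tilde\Theta(1)$ on a ring, $\tilde\Theta(m^{-1/2})$ on a torus and $\Theta(1/m)$ on a fully connected mesh. The guarantee needs no bound on delays, gradients or consensus rate. When the links provide an expected consensus rate $p$, learning rates of order $\sqrt p$ are also stable, and this order is optimal.

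## I. Introduction

Devices that train a model over wireless links face two kinds of failure: links disappear, and computations finish late. Jeong, Zecchin and Kountouris [1] handle both in one version of decentralized stochastic gradient descent (DSGD). Metropolis-Hastings weights are recomputed on the links available in each round, and late gradients are reused. Their analysis treats the two failures separately, through an expected consensus rate and an assumed bound on the staleness error, and it requires bounded gradients.

The failures interact, however, because the link pattern determines how far a model moves while its gradient is being computed. Earlier analyses do not determine the cost of this interaction. The step size in [2] decreases with a delay bound. Delay-independent guarantees are known when there is a parameter server [3], [4]. On fixed networks, they are also known for methods in which gossip does not alter a device's model during its computation [5]. The closest work is that of Even, Koloskova and Massoulié [6], who study the same type of recursion over time-varying graphs. Their bounds contain the inverse of a mixing rate and, for arbitrary schedules, require either Lipschitz losses or a delay bound. They also cover non-convex losses, which we do not.

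In this paper, we determine the largest learning rate that a given topology tolerates under all failure patterns. We prove a stability guarantee in terms of the bandwidth of the graph, and we construct on every graph a diverging example that matches it up to logarithms. We also find the optimal dependence on the consensus rate and on the delay.

The main tool is a bound on how often time-varying gossip can carry devices across an interval of values. Potentials built from sorted values are known to bound the total motion of averaging systems in terms of the number of agents [7], [8]. To replace that number by the bandwidth, we apply a smoothed convex clustering map [9] at successive scales, using shifted partitions as in [10]. Our first diverging example uses the classical idea of heating a body almost reversibly through many reservoirs. Related transport problems for averaging on graphs appear in [11], [12].

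## II. System Model

There are $m\ge2$ devices. Device $i$ holds a model $\theta_i\in\mathbb R^d$ and a loss $f_i$, and $\theta^*$ minimizes $\sum_i f_i$. The letters $c,C$ denote positive absolute constants, and $\log$ is to base 2.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$.

### A. Computation model

A *job* $J=(i,s,t)$ is a gradient computation for which device $i$ reads $\theta_i^{(s)}$ and applies the result $g_J$ in round $t\ge s$, with learning rate $\eta_J\in(0,\eta]$. A device runs one job at a time, so its intervals $[s,t]$ are disjoint, and it may be idle. We let $\tau\in[0,\infty]$ bound the delays $t-s$. Write
$$g_J=\nabla f_i(\theta_i^{(s)})-\nabla f_i(\theta^*)+\xi_J .$$
The square-integrable error $\xi_J$ collects sampling noise and data heterogeneity. We call the errors *centered* if $\xi_J$ has mean zero given the current models, the decision to apply $J$, and $\eta_J$. This holds for losses with a common minimizer and independent unbiased sampling.

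### B. Communication model

The potential links form a connected graph $\mathcal G$. In round $t$, an arbitrary subgraph is available. The mixing matrix $W^{(t)}$ is symmetric, nonnegative, doubly stochastic and supported on that subgraph and the diagonal. Our diverging examples use the Metropolis-Hastings weights $w_{ij}=1/(1+\max\{d_i,d_j\})$, where $d_i$ is the current degree. Available links are noiseless.

Following [1], [13], the expected consensus rate is a number $p\in[0,1]$ such that, conditionally on the past,
$$\mathbb E\|W^{(t)}x\|^2\le(1-p)\|x\|^2\qquad\text{for all }x\perp\mathbf 1 .$$
The values $p=0$ and $\tau=\infty$ are allowed and impose no restriction.

## III. Asynchronous DSGD and Its Stability Threshold

Fix a consensus step size $\zeta\in(0,1/2]$ and let $A^{(t)}=(1-\zeta)I+\zeta W^{(t)}$. The algorithm of [1] is
$$\theta_i^{(t+\frac12)}=\begin{cases}\theta_i^{(t)}-\eta_Jg_J&\text{if a job }J=(i,s,t)\text{ ends},\\ \theta_i^{(t)}&\text{otherwise,}\end{cases}\qquad \theta_i^{(t+1)}=\sum_jA^{(t)}_{ij}\theta_j^{(t+\frac12)} .$$
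We track $V_t=\sum_i\|\theta_i^{(t)}-\theta^*\|^2$, starting from deterministic initial models.

**Definition 1 (Stability threshold).** Consider exact gradients of losses that satisfy Assumption 1 and share a minimizer. The threshold $\eta^*(\mathcal G)$ is the supremum of all $\eta$ for which $V_t$ stays bounded for all such losses, initial models, jobs and mixing matrices.

If late gradients are discarded, so that $\tau=0$, both half-steps are nonexpansive for $\eta\le2/L$, on every graph. Any dependence of $\eta^*$ on the topology is therefore caused by gradient reuse.

## IV. Stability Analysis

We first bound the motion that gossip can produce, and then the resulting staleness error. Together these bounds give the guarantee, whose sharpness we establish last.

### A. Effect of Communication Failures

**Definition 2.** The *bandwidth* $b$ of $\mathcal G$ is the least integer such that the devices can be numbered $1,\dots,m$ with $|i-j|\le b$ on every link. The *local density* is $\Lambda=\max_{v,\,r\ge1}|\mathcal B(v,r)|/r$, where $\mathcal B(v,r)$ is the set of devices within $r$ hops of $v$.

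Throughout, we set
$$K=\min\Big\{b\log^2\frac{2m}{b},\ \frac1{\sqrt p},\ 1+\zeta\tau\Big\}.$$

**Lemma 1 (Crossing inequality).** Let $y^0,\dots,y^T\in[0,1]^m$, with $y^t$ determined before $W^{(t)}$ is drawn, and put
$$\nu^t=y^{t+1}-A^{(t)}y^t,\qquad M=\|y^0\|_1+\sum_{t<T}\|\nu^t\|_1 .$$
The number $N$ of jobs $(i,s,t)$ with $t\le T$ and $|y_i^t-y_i^s|=1$ satisfies $\mathbb EN\le CK\,\mathbb EM$.

*Proof.* See Appendix A.

### B. Effect of Computation Failures

Fix a horizon $T$. Sums over $J$ run over the jobs ending before round $T$. For $J=(i,s,t)$, let $u_J=\theta_i^{(s)}-\theta^*$ and $\Delta_J=\theta_i^{(t)}-\theta_i^{(s)}$. Define
$$D=\sum_{t<T}\big(V_{t+\frac12}-V_{t+1}\big),\qquad B=\sum_J\eta_J\|g_J\|\big(\|u_J+\Delta_J\|+\eta_J\|g_J\|\big).$$
Thus $D\ge0$ is the squared error removed by gossip. A stale gradient is harmless when $\Delta_J$ is small relative to $u_J$, and the next lemma bounds the excess.

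**Lemma 2 (Staleness inequality).** For $0<\delta\le1$,
$$\mathbb E\sum_J\big(\|\Delta_J\|^2-\delta^2\|u_J\|^2\big)_+\le CK\,\mathbb E\Big[\frac{V_0+D}{\delta^2}+\frac B\delta\Big].$$

*Proof.* See Appendix B.

### C. Stability Guarantee

**Theorem 1.** There is an absolute constant $c>0$ such that, under Assumption 1 and for $\eta\le\eta_0:=c/(\kappa LK)$,
$$\mathbb EV_T+\frac\mu2\,\mathbb E\sum_J\eta_J\|u_J\|^2\le2V_0+\frac{9\rho}\mu\,\mathbb E\sum_J\eta_J\|\xi_J\|^2\qquad\text{for all }T .$$
Here $\rho=1$ in general, and $\rho=\eta/\eta_0$ if the errors are centered.

*Proof.* See Appendix C.

For example, take a fixed schedule of $n$ jobs with rate $\eta$ and centered errors of variance at most $\sigma^2$. Then
$$\frac1n\sum_J\mathbb E\|u_J\|^2\le\frac{4V_0}{\mu\eta n}+\frac{18\eta\sigma^2}{\eta_0\mu^2},$$
however long the delays and link outages last.

### D. Divergence above the Threshold

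In the next two results, $d=1$, every device has the loss $L\theta^2/2$, gradients are exact, and $\eta_J=\eta$.

**Theorem 2.** On every connected graph $\mathcal G$ and for every $\eta\ge36/(L\Lambda)$, there are periodic link failures, periodic jobs and initial models for which $V_t$ grows exponentially.

*Proof.* See Appendix D.

Divergence can also occur when the network is connected in every round and all devices are equally fast.

**Theorem 3.** Let $\mathcal G$ be complete, with $m\ge20$ even, and let $\eta\ge100/(Lm)$. There is a periodic sequence of spanning rings, with $p\ge1/m^2$, on which $V_t$ grows exponentially for suitable initial models. All devices compute continually, with a common delay $\tau\le2m/\zeta$.

*Proof.* See Appendix E.

In this example, all three terms in $K$ are $O(m)$, so the orders $\sqrt p$ and $1/(1+\zeta\tau)$ in Theorem 1 cannot be improved. The average model and the average stale gradient are both zero throughout. The staleness assumption of [1] therefore holds with $\gamma=0$ while the local models diverge. This does not contradict [1], which also assumes bounded gradients.

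## V. Results for Common Topologies

Feige [14] proved that every connected graph satisfies $b\le C\Lambda\log^4m$; his bound is slightly stronger. Combining it with Theorems 1 and 2 answers our question.

**Corollary 1.** For every connected graph,
$$\frac{c}{\kappa\, b\log^2(2m/b)}\ \le\ L\,\eta^*(\mathcal G)\ \le\ \frac{36}{\Lambda}\ \le\ \frac{C\log^4m}{b}.$$

The table lists the resulting bounds on $L\eta^*$ for fixed $\kappa$, omitting constants. It uses $\Lambda\ge m/\mathrm{diam}(\mathcal G)$ and $b\log^2(2m/b)\le Cm$, together with $b=2$ for the ring and $b\le2\sqrt m$ for the torus.

| Topology | Lower bound | Upper bound |
|---|---|---|
| Ring | $1/\log^2m$ | $1$ |
| $\sqrt m\times\sqrt m$ torus | $1/(\sqrt m\log^2m)$ | $1/\sqrt m$ |
| Diameter $O(\log m)$, e.g. hypercube or expander | $1/m$ | $(\log m)/m$ |
| Star or fully connected mesh | $1/m$ | $1/m$ |

The ring, torus and full mesh are ranked in the reverse order of their spectral gaps. A well-connected device can meet many partners whose models differ only slightly. It can thus be moved a long way while gossip removes very little error.

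## VI. Conclusion

For fixed condition number, the learning rate at which stale gradients can be safely reused is set by the bandwidth of the network, up to logarithmic factors. Those factors and the optimal dependence on $\kappa$ remain open. The threshold is a worst-case quantity, since our diverging examples coordinate link failures with delays. We have not treated channel noise or non-convex losses.

## Appendix

### A. Proof of Lemma 1

We prove one bound for each term in $K$. Steps 1–4 give the bandwidth bound for every realization. Split an optimal numbering into $\ell=\lceil m/b\rceil$ consecutive *layers* of at most $b$ devices, so that links join equal or adjacent layers. Set
$$k=1+\lceil\log\ell\rceil,\qquad\beta=20k^2b .$$

**Step 1: Gossip as a sequence of downhill transfers.** A *loop* is a closed Lipschitz path $y(\sigma)\in\mathbb R^m$ together with a decomposition, valid almost everywhere,
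$$\dot y=\varphi\,(e_w-e_v)+\nu,\qquad\varphi\ge0,\qquad y_v>y_w\text{ whenever }\varphi>0 .$$
Here $(v,w)$ is a link that is piecewise constant in $\sigma$, and $\varphi,\nu$ are bounded and measurable. The *flux* and *cost* of the loop are
$$\Phi=\int\varphi,\qquad S=\int\big(\|\nu\|_1+4\beta\varphi\,(y_v-y_w)\big).$$

To pass from $y^t$ to $A^{(t)}y^t$, process the links in increasing order of their initial difference $h=y_v^t-y_w^t>0$. On each link, transfer the amount $A^{(t)}_{vw}h$ from $v$ to $w$. By the end of this transfer, each endpoint has moved by at most $h/2$, because earlier links have differences at most $h$ and off-diagonal row sums are at most $\zeta\le1/2$. Hence every transfer is downhill.

Use straight segments with $\varphi=0$ from $0$ to $y^0$, from each $A^{(t)}y^t$ to $y^{t+1}$, and from $y^T$ to $0$. This gives a loop in $[0,1]^m$. Since $\|y^T\|_1\le M$, it has $\int\|\nu\|_1\le2M$. The identity $\int\langle y,\dot y\rangle=0$ then gives $\int\varphi(y_v-y_w)\le2M$. Its cost therefore satisfies
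$$S_{\rm init}\le(2+8\beta)M. \tag{1}$$

**Step 2: A weighted flux bound.** Consider any loop, and a partition of the devices into groups such that $v$ and $w$ share a group whenever $\varphi>0$. For a group $Q$, let $n(u)=\sum_{j\in Q}e^{-\beta|y_j-u|}$. We claim that
$$\int\frac{\varphi}{n(y_v)}\le5S, \tag{2}$$
where $n$ refers to the group of $v$.

Let $\Psi=\beta^{-1}\sum_{i\in Q}\ln n(y_i)$. With $\operatorname{sgn}0=0$, almost everywhere we have $\dot\Psi=\sum_{i\in Q}\gamma(y_i)\dot y_i$, where
$$\gamma(u)=\sum_{j\in Q}\operatorname{sgn}(y_j-u)\,a_j(u),\qquad a_j(u)=e^{-\beta|y_j-u|}\Big(\frac1{n(u)}+\frac1{n(y_j)}\Big).$$
The values $y_j$ in any interval of length $1/\beta$ satisfy $\sum1/n(y_j)\le e$. Tiling both sides of $u$ by such intervals gives
$$\sum_ja_j(u)\le1+\frac{2e}{1-e^{-1}}\le10 .$$
Thus $|\gamma|\le10$. Also $|a_j'|\le2\beta a_j$ almost everywhere. For $y_v>y_w$, it follows that
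$$\begin{aligned}\gamma(y_w)-\gamma(y_v)&\ge\sum_j\big[\operatorname{sgn}(y_j-y_w)-\operatorname{sgn}(y_j-y_v)\big]a_j(y_v)-20\beta(y_v-y_w)\\&\ge\frac2{n(y_v)}-20\beta(y_v-y_w).\end{aligned}$$
In the last line, all brackets are nonnegative and we kept only $j=v$. Integrating $\dot\Psi$ around the loop and summing over groups gives $2\int\varphi/n(y_v)\le10S$, which is (2).

**Step 3: Reducing the flux without increasing the cost.** In the setting of Step 2, we show that for every $\lambda>0$ there is a loop $z$, on the same parameter interval, with
$$\|z-y\|_\infty\le\lambda\max_Q|Q|,\qquad S(z)\le S(y),\qquad\Phi(z)\le\frac{5S(y)}{\lambda\beta}. \tag{3}$$

Let $\omega(x)=\operatorname{sgn}(x)(1-e^{-\beta|x|})$. In each group $Q$, define $z$ by
$$y_i=z_i+\lambda\sum_{j\in Q}\omega(z_i-z_j). \tag{4}$$
The right side is the gradient of a strongly convex $C^2$ function of $z$, so $z$ is a $C^1$ function of $y$. The first bound in (3) follows from $|\omega|\le1$. The function $u\mapsto u+\lambda\sum_j\omega(u-z_j)$ has slope at least one. Within a group, $z$ is therefore ordered as $y$ is, and
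$$|z_i-z_j|\le|y_i-y_j|. \tag{5}$$

The Jacobian of (4) is the identity plus a weighted graph Laplacian. Its inverse $H$ is nonnegative and doubly stochastic, and hence nonexpansive in $\ell_1$. For $i\in Q$, define a vector $q_i$ supported on $Q$ and a number $\vartheta_i$ by
$$q_i(j)=\lambda\beta e^{-\beta|z_i-z_j|},\qquad\vartheta_i=\frac1{1+\|q_i\|_1}.$$
Column $i$ of the Jacobian is $e_i/\vartheta_i-q_i$, so $He_i=\vartheta_ie_i+\vartheta_iHq_i$.

Put $\vartheta=\min\{\vartheta_v,\vartheta_w\}$ and $r=(H-\vartheta I)(e_w-e_v)$. Then
$$\|r\|_1\le|\vartheta_v-\vartheta_w|+\|\vartheta_vq_v-\vartheta_wq_w\|_1\le2\vartheta\|q_v-q_w\|_1 .$$
The second inequality applies the bound $\big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\big\|\le\frac{2\|a-a'\|}{\max\{\|a\|,\|a'\|\}}$, valid in any norm, to $(1,q_v)$ and $(1,q_w)$. Moreover,
$$\|q_v-q_w\|_1\le\beta(z_v-z_w)\big(\|q_v\|_1+\|q_w\|_1\big)\le2\beta(z_v-z_w)(1/\vartheta-1).$$
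Hence $\|r\|_1\le4\beta(1-\vartheta)(z_v-z_w)$.

The decomposition
$$\dot z=H\dot y=\vartheta\varphi\,(e_w-e_v)+(H\nu+\varphi r)$$
makes $z$ a loop. Its cost integrand is at most $\|\nu\|_1+4\beta\varphi(z_v-z_w)$, so (5) gives $S(z)\le S(y)$. By (5) again, $\vartheta\le1/\|q_v\|_1\le1/(\lambda\beta n(y_v))$. The flux bound in (3) now follows from (2).

**Step 4: Iterating over scales.** For $R=2^{k-1},2^{k-2},\dots,1$, we apply Step 3 with groups of at most $R$ consecutive layers and $\lambda=1/(4kbR)$. The first stage uses a single group. Let $S_R$ be the cost just before Step 3 is applied at stage $R$. By (3), that stage moves the loop by at most $1/(4k)$, and leaves cost at most $S_R$ and flux at most $RS_R/k$.

To prepare stage $R/2$, cut between layers $l$ and $l+1$ for all $l$ in one residue class modulo $R/2$. Each link is cut by at most one class. For some class, the cut links therefore carry flux at most $2S_R/k$. Choose that class and move those transfers into $\nu$, leaving the path unchanged. The new groups satisfy the hypothesis of Step 2, and
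$$S_{R/2}\le(1+4/k)S_R .$$

Thus $S_1\le e^4S_{\rm init}$. The final loop $z$ is within $1/4$ of the original one in every coordinate, and
$$\int\|\dot z\|_1\le2\Phi(z)+S(z)\le3e^4S_{\rm init}.$$
During each job counted by $N$, the corresponding coordinate of $z$ changes by at least $1/2$. Jobs of one device are disjoint, so (1) gives
$$N\le6e^4(2+8\beta)M\le Cb\log^2(2m/b)\,M .$$

**Step 5: The delay and consensus bounds.** Let $E_t=\langle y^t,(I-A^{(t)})y^t\rangle$. Since $0\preceq I-A^{(t)}\preceq2\zeta I\preceq I$,
$$\|(I-A^{(t)})y^t\|^2\le2\zeta E_t,\qquad\sum_tE_t\le\sum_t\big(\|y^t\|^2-\|A^{(t)}y^t\|^2\big)\le2M. \tag{6}$$
The last bound follows by telescoping, using $\|y^{t+1}\|^2-\|A^{(t)}y^t\|^2\le2\|\nu^t\|_1$.

In a counted job, either the gossip increments or the terms $\nu_i^t$ sum to at least $1/2$ in absolute value. Cauchy–Schwarz and (6) give
$$N\le4\tau\sum_t\|(I-A^{(t)})y^t\|^2+2M\le(16\zeta\tau+2)M .$$

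For the consensus bound, let $\bar y^t$ be the mean of $y^t$, and put $x^t=y^t-\bar y^t\mathbf 1$ and $F(x)=x|x|$. In a counted job, either $\bar y$ changes by at least $1/2$, or $F(x_i)$ changes by at least $1/8$. The first case covers at most $2m\sum_t|\bar y^{t+1}-\bar y^t|\le2M$ jobs. For the second, apply $|F(a)-F(a')|\le(|a|+|a'|)|a-a'|$ entrywise, passing through $A^{(t)}x^t$, to get
$$\|F(x^{t+1})-F(x^t)\|_1\le4\|\nu^t\|_1+2\|x^t\|\sqrt{2\zeta E_t}.$$
The inequality $2(I-W)\succeq I-W^2$ gives $\mathbb EE_t\ge\frac{\zeta p}2\mathbb E\|x^t\|^2$. Cauchy–Schwarz and (6) now yield $\mathbb EN\le(34+64/\sqrt p)\,\mathbb EM$. ∎

### B. Proof of Lemma 2

It suffices to treat $d=1$. Indeed, the positive part is subadditive, $V_0$ and $D$ add over coordinates, and the coordinate versions of $B$ sum to at most $B$ by Cauchy–Schwarz. Write $x_i^t=\theta_i^{(t)}-\theta^*$.

Let $q=1+\delta/5$. We use the *bands* $[h,qh]$ and $[-qh,-h]$ for $h\in q^{\mathbb Z}$, and sums over $h$ include both signs. For each band, choose a $C^2$ function $\psi_h:\mathbb R\to[0,1]$ equal to $0$ on the side containing the origin and to $1$ on the other side. We can arrange $|\psi_h'|\le C/(\delta h)$ and $|\psi_h''|\le C/(\delta h)^2$. The bands have disjoint interiors, so
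$$\sum_hh^2\psi_h(x)\le\frac{Cx^2}\delta,\qquad\sum_hh^2|\psi_h'(x)|\le\frac{C|x|}\delta,\qquad\sum_hh^2|\psi_h''(x)|\le\frac C{\delta^2}. \tag{7}$$
Let $N_h$ and $M_h$ be the quantities of Lemma 1 for $y^t=\psi_h(x^t)$.

Suppose $|\Delta_J|>\delta|u_J|$, and let $a=\max\{|x_i^s|,|x_i^t|\}$. Then $|\Delta_J|\ge\delta a/2$. Since $q^2\le(1-\delta/2)^{-1}$, a whole band with $h\ge a/2$ lies between $x_i^s$ and $x_i^t$. For this band, $\Delta_J^2\le16h^2$. Consequently,
$$\sum_J(\Delta_J^2-\delta^2u_J^2)_+\le16\sum_hh^2N_h .$$

By Lemma 1, it remains to bound $\sum_hh^2M_h$. With $A=A^{(t)}$ and $\tilde x=x^{t+1/2}$,
$$\nu^t=\big[\psi_h(A\tilde x)-A\psi_h(\tilde x)\big]+A\big[\psi_h(\tilde x)-\psi_h(x^t)\big].$$
In entry $i$ of the first bracket, expand around $(A\tilde x)_i$ with integral remainder. The linear terms cancel. By (7), the $\ell_1$ norms of these brackets, summed with weights $h^2$, total at most
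$$\frac C{\delta^2}\sum_{i,j}A_{ij}\big(\tilde x_j-(A\tilde x)_i\big)^2=\frac C{\delta^2}\big(\|\tilde x\|^2-\|A\tilde x\|^2\big).$$
Summing over $t$ gives $CD/\delta^2$. By (7), the second brackets contribute at most $CB/\delta$, and the initial terms at most $CV_0/\delta$. ∎

### C. Proof of Theorem 1

For a job $J$, whose index we sometimes omit, put
$$G=g-\xi,\qquad a_J=\langle G,u\rangle,\qquad\varepsilon_J=\frac{\|\xi\|^2}\mu,\qquad X_J=\Big(\|\Delta\|^2-\frac{\|u\|^2}{32\kappa}\Big)_+ .$$
Strong convexity and co-coercivity give $a_J\ge\mu\|u\|^2$ and $a_J\ge\|G\|^2/L$. Hence
$$\|g\|^2\le2L(a_J+\varepsilon_J),\qquad L\|\Delta\|^2\le a_J/32+LX_J. \tag{8}$$

Applying the job changes $V$ by
$$\eta_J\big(-2a_J-2\langle G,\Delta\rangle-2\langle\xi,u+\Delta\rangle+\eta_J\|g\|^2\big).$$
Take $c\le1/8$, so that $\eta_0L\le1/8$. Note that $\eta/\eta_0\le\rho\le1$. Young's inequality and (8) give
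$$\begin{aligned}-2\langle G,\Delta\rangle&\le\|G\|^2/(4L)+4L\|\Delta\|^2\le\tfrac38a_J+4LX_J,\\-2\langle\xi,u+\Delta\rangle&\le8\varepsilon_J+\tfrac\mu8\|u+\Delta\|^2\le8\varepsilon_J+\tfrac{33}{128}a_J+\tfrac14LX_J,\\\eta_J\|g\|^2&\le\tfrac14a_J+\tfrac14\rho\,\varepsilon_J .\end{aligned}$$
For centered errors, the left side of the middle line has mean zero and is dropped.

Write $P=\sum_J\eta_Ja_J$, $Z=\sum_J\eta_J\varepsilon_J$ and $X=\sum_JX_J$. All have finite expectation, since the horizon is finite and the gradients are Lipschitz. Summing over rounds gives
$$\mathbb E[V_T+D+P]\le V_0+\tfrac{33}4\rho\,\mathbb EZ+5\eta L\,\mathbb EX. \tag{9}$$

Next, $\|u+\Delta\|\le2\|u\|+\sqrt{X_J}$. By (8),
$$\|g\|\|u\|\le\sqrt{2\kappa}\,(a_J+\varepsilon_J),\qquad\|g\|\sqrt{X_J}\le\tfrac12(a_J+\varepsilon_J)+LX_J .$$
Therefore $B\le4\sqrt\kappa\,(P+Z)+\eta LX$. Lemma 2 with $\delta^2=1/(32\kappa)$ now gives, for an absolute constant $C_1\ge1$,
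$$\mathbb EX\le C_1\kappa K\,\mathbb E[V_0+D+P+Z+\eta LX].$$
Choose $c=1/(11C_1)$. Multiplying by $\eta L$ and absorbing the last term, we obtain
$$5\eta L\,\mathbb EX\le\frac{\eta}{2\eta_0}\mathbb E[V_0+D+P+Z]\le\tfrac12\mathbb E[V_0+D+P+\rho Z].$$
Substituting into (9) gives $\mathbb EV_T+\frac12\mathbb EP\le2V_0+9\rho\,\mathbb EZ$. The theorem follows from $a_J\ge\mu\|u_J\|^2$. ∎

### D. Proof of Theorem 2

Choose a ball of radius $r$ containing $\Lambda r$ devices. Let $k=\lfloor\Lambda\rfloor\ge2$, so that $k-1\ge\Lambda/3$. Take a spanning tree of the ball of depth at most $r$, and list its vertices in depth-first preorder. Let $Q_1,\dots,Q_k$ be the first $k$ consecutive blocks of $r$ vertices. Let $U_j$ consist of $Q_1$, $Q_j$ and all ancestors of $Q_j$.

Each $U_j$ is connected, $U_1=Q_1$, and $Q_j$ is disjoint from all earlier $U_i$. In preorder, a vertex and its descendants form an interval. An ancestor of $Q_j$ outside $Q_j$ is therefore an ancestor of the first vertex of $Q_j$, and it also belongs to $U_{j-1}$. Hence, for $j\ge2$,
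$$U_j\setminus Q_j\subseteq U_{j-1},\qquad o_j:=|U_j\setminus Q_j|\le2r .$$

Put $h=2/(k-1)$ and $\lambda_j=-1+(j-1)h$. Define $x$ to be $-1$ on $Q_1$, $\lambda_j+o_jh/r$ on $Q_j$ for $j\ge2$, and zero elsewhere. Let $\Pi_\infty$ average exactly over $U_2,\dots,U_k$ in turn. By induction, step $j$ leaves the value $\lambda_j$ on $U_j$. It reduces the squared norm by $o_jh^2+o_j^2h^2/r\le6rh^2$. At the end, $Q_1$ holds the value $+1$.

Let $E$ be the coordinate projection onto $Q_1$. Since $\eta L\ge12/(k-1)$,
$$\|(\Pi_\infty-\eta LE)x\|^2-\|x\|^2\ge-\frac{24r}{k-1}+2r\eta L+r(\eta L)^2>0. \tag{10}$$

If only the links inside $U_j$ are available, powers of the resulting matrix $A$ converge to exact averaging over $U_j$. Holding each such graph for sufficiently many rounds therefore gives a product $\Pi$ for which the left side of (10) is still positive.

Now let the devices of $Q_1$ read their models, and run this sequence of graphs. They then apply their gradients in a round with no links, while all other devices remain idle. The resulting map is $\Pi-\eta LE$. Repeat with the graphs in reverse order. Every mixing matrix is symmetric, so this second map is $\Pi^\top-\eta LE$. One full period thus acts as
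$$(\Pi-\eta LE)^\top(\Pi-\eta LE),$$
which has an eigenvalue greater than one. Initializing at a corresponding eigenvector proves the theorem. ∎

### E. Proof of Theorem 3

Index the devices by $\mathbb Z_m$ and put $\alpha=2\pi/m$. Ring $l$ joins $j$ to $2l+1-j$ and $2l-1-j$. Both reflections change parity, and their composition is a shift by two, so this graph is a spanning cycle. Its Metropolis-Hastings weights are $1/3$, which gives $p\ge\frac23(1-\cos\alpha)\ge1/m^2$.

On ring $l$, the vectors $c_l(j)=\cos(\alpha(j-l))$ and $s_l(j)=\sin(\alpha(j-l))$ are eigenvectors of $A$. Their eigenvalues are, respectively,
$$\lambda_c=1-\tfrac{2\zeta}3(1-\cos\alpha),\qquad\lambda_s=1-\tfrac{2\zeta}3(1+\cos\alpha).$$
Hold each ring for $q=\lceil3/\zeta\rceil$ rounds. Then $\lambda_c^q\ge1-2\alpha^2$ and $0\le\lambda_s^q\le e^{-2}<1/7$. These rounds map $uc_l+vs_l$ to $u'c_{l+1}+v's_{l+1}$, where
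$$u'=\lambda_c^qu\cos\alpha+\lambda_s^qv\sin\alpha,\qquad v'=-\lambda_c^qu\sin\alpha+\lambda_s^qv\cos\alpha .$$
If $|v|\le4\alpha u$, then $u'\ge(1-4\alpha^2)u$ and $|v'|\le2\alpha u\le4\alpha u'$. Thus the convex cone $\mathcal C_l=\{uc_l+vs_l:|v|\le4\alpha u\}$ is mapped into $\mathcal C_{l+1}$.

Let all devices read a state $x\in\mathcal C_0$, and run rings $0,\dots,m/2-1$. Since $c_{m/2}=-c_0$ and $s_{m/2}=-s_0$, the new state lies in $-\mathcal C_0$. The magnitude of its $c_0$-coefficient has been multiplied by at least $(1-4\alpha^2)^{m/2}\ge1-79/m$.

All devices now add their stale update $-\eta Lx$, which also lies in $-\mathcal C_0$, and gossip once on ring $0$. That round preserves the cone, because $0\le\lambda_s\le\lambda_c$. Over the whole period, the magnitude of the $c_0$-coefficient is multiplied by at least
$$(1-\alpha^2)(1-79/m+\eta L)\ge(1-40/m^2)(1+21/m)>1 .$$
By linearity, the same argument applies from $-\mathcal C_0$. Starting at $c_0$ therefore gives exponential growth. The delay is $qm/2\le2m/\zeta$. ∎
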